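\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\uu}[1]{\mathbb{U}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{An entropy formula for worst case seller revenue with independent buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $n$ buyers with independent, positive, one-dimensional valuations, and serves them subject to an arbitrary feasibility constraint. We determine the best lower bound on the optimal expected revenue in terms of the geometric expectations $g_1,\dots,g_n$ of the valuations. It is the supremum over allocation rules of $\frac1e\sum_i g_ie^{h_i}$, where $h_i$ is the differential entropy of buyer $i$'s interim allocation. For one buyer and one object this is Tamuz's bound $g_1/e$. For matroid constraints we reduce the formula to an explicit concave program and find the extremal distributions. When all $g_i=1$, the tight bound is $1-(1+o(1))e^{-n}$ for a single object and $(1-O(n^{-2}))\sqrt{n/e}$ for a public project. For every constraint it lies between $2/e$ and $2$ times a weighted Rademacher width of the feasible set, and both constants are sharp.
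\end{abstract}

\section{Introduction}
Consider a seller who faces $n$ potential buyers, each with a private valuation for being served. The valuations are independent, and the seller knows their distributions. Not every outcome is feasible: there may be a single object, or $k$ copies of it, or a public project that serves everyone or no one. In all these cases Myerson~\cite{myerson} describes the mechanism that maximizes expected revenue.

How small can this revenue be? The expected valuations give no positive lower bound, but the {\em geometric expectation} $\geo{V}=\exp(\E{\log V})$ does. Tamuz~\cite{tamuz} shows that a single buyer yields at least $\geo{V}/e$, with equality only for the equal revenue distribution. Sivan, Syrgkanis and Tamuz~\cite{sst} extend this to one object and several, possibly correlated, buyers. They show that a posted price earns $\geo{\max_iV_i}/e$, and that a second price auction earns twice this bound once the set of buyers is duplicated. For $n\ge2$ i.i.d.\ buyers with geometric expectation $1$ this guarantees $2/e$, and to our knowledge no better constant was known.

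Exact worst cases are known for some other statistics. Carrasco et al.~\cite{carrasco} treat one buyer with given moments. Chen and Yang~\cite{chenyang} treat one object and independent valuations in $[0,1]$ with a common mean, and find that the worst case is a shifted and truncated equal revenue distribution. Bachrach et al.~\cite{bachrach} treat one object with given expected order statistics. All of these concern the sale of a single object.

We find the best bound in terms of the geometric expectations $g_i=\geo{V_i}$ for every number of independent buyers and every feasibility constraint. The distributions need not be identical, bounded or regular. The answer involves entropy, whose relation to revenue is raised in~\cite{tamuz}, but here it is the entropy of the {\em allocation}. Let $X_i$ be the probability that buyer $i$ is served, conditioned on its own signal. Then the worst case revenue is
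\begin{align*}
  \frac1e\sup\sum_i g_i\,e^{h(X_i)},
\end{align*}
where $h$ is differential entropy and the supremum is over feasible allocation rules. The single buyer bound corresponds to the fact that the uniform distribution maximizes entropy on $[0,1]$.

We solve this entropy problem for all matroids, by showing that the buyers can simultaneously be given truncated exponential interim allocations. As in~\cite{chenyang}, the extremal valuations are shifts of equal revenue ones. For one object and $g_i=1$, the tight constants for $n=1,2,3,4,5$ are
\begin{align*}
  1/e,\quad 2/e,\quad 0.929,\quad 0.978,\quad 0.993,
\end{align*}
the last three rounded, and in general the constant is $1-(1+o(1))e^{-n}$.

For an arbitrary constraint we determine the worst case revenue within a factor of $e$ by a Rademacher average. Finally, we consider a public project. Here revenue is known to grow like $\sqrt n$ for a fixed, well behaved distribution (see~\cite{mailath,hellwig}), and Gopalan, Nisan and Roughgarden~\cite{gnr} relate it to Rademacher sums for two-point distributions. We show that the worst case over all independent valuations with $g_i=1$ is $(1-O(n^{-2}))\sqrt{n/e}$.

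\section{Definitions and results}
The valuations $V=(V_1,\dots,V_n)$ are independent and positive, with $\E{|\log V_i|}<\infty$. The feasibility constraint is a nonempty compact convex set $P\subseteq[0,1]^n$. A point $z\in P$ lists the probabilities with which the buyers are served, and buyer $i$'s utility is $V_iz_i$ minus its payment. We denote by $\uu{V}$ the supremum of the expected revenue over Bayesian incentive compatible mechanisms that give every buyer nonnegative interim utility. For $g\in(0,\infty)^n$, the {\em worst case revenue} is
\begin{align*}
  L(g)=\inf\big\{\uu{V}\;:\;\geo{V_i}=g_i\text{ for all }i\big\}.
\end{align*}

An {\em allocation rule} consists of independent signals $S_1,\dots,S_n$ and a random vector $Z\in P$, jointly distributed with them. Its {\em interim allocations} are $X_i=\E{Z_i\mid S_i}$. If a random variable $X\in[0,1]$ has a density $f$, its entropy is $h(X)=-\int f\log f\in[-\infty,0]$. Otherwise we set $h(X)=-\infty$. Integrals without limits are over $[0,1]$.

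We use Myerson's theorem in the quantile form of Bulow and Roberts~\cite{bulow}. Let $q_1,\dots,q_n$ be independent and uniform on $(0,1)$. The {\em quantile function} of $V_i$ is $Q_i(q)=\max\{v:\P{V_i\ge v}\ge q\}$. It is nonincreasing, and $Q_i(q_i)$ is distributed as $V_i$. The {\em ironed revenue curve} $R_i$ is the least concave function on $[0,1]$ with $R_i(0)=0$ and $R_i(q)\ge qQ_i(q)$. For integrable functions $\phi_1,\dots,\phi_n$ let
\begin{align*}
  M(\phi_1,\dots,\phi_n)=\E{\max_{z\in P}\sum_i\phi_i(q_i)z_i}.
\end{align*}
We need the theorem only for valuations that take finitely many nonnegative values~\cite{myerson,elkind}. It states that
\begin{align}\label{eq:myerson}
  \uu{V}=M(R_1',\dots,R_n').
\end{align}
The optimal mechanism picks a maximizer $z$, and charges for each increment of $z_i$ at the lowest value in the support that obtains it. This mechanism is truthful in dominant strategies. It remains so for higher valuations outside the support, if bids are first rounded down to the support.

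The following formula is our main result.
\begin{theorem}\label{thm:main}
  For every constraint $P$ and every $g\in(0,\infty)^n$,
  \begin{align*}
    L(g)=\frac1e\sup\sum_i g_i\,e^{h(X_i)},
  \end{align*}
  where the supremum is over all allocation rules.
\end{theorem}

We begin with two inequalities. Let $x:(0,1)\to[0,1]$ be nonincreasing, and let $X=x(q)$ for a uniform $q$. If $R\ge0$ is absolutely continuous with $R(0)=0$, then integration by parts gives
\begin{align}\label{eq:parts}
  \int R'x=R(1)x(1^-)+\int_{(0,1)}R\,d(-x)\ge\int R\,|x'|.
\end{align}
If $A\ge0$ has an integrable logarithm, then
\begin{align}\label{eq:jensen}
  \int A\,|x'|\ge\exp\left(\int\log A+h(X)\right).
\end{align}
To see this we may assume that $X$ has a density $f$ and finite entropy. Its CDF $F$ then satisfies $F(x(q))=1-q$, so $f(x(q))|x'(q)|=1$ almost everywhere. Hence $h(X)=\int\log|x'|$, a standard identity (see~\cite{vasicek}), and Eq.~\ref{eq:jensen} is Jensen's inequality. For finite $h(X)$, equality holds exactly when $A|x'|$ is almost everywhere constant. The case $x(q)=1-q$, $A(q)=qQ_i(q)$ is the argument of~\cite{tamuz}.

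\begin{lemma}\label{lem:lower}
  Let $x_1,\dots,x_n:(0,1)\to[0,1]$ be nonincreasing, and suppose that
  \begin{align}\label{eq:feasible}
    \sum_i\int\phi_ix_i\le M(\phi_1,\dots,\phi_n)
  \end{align}
  for all nonincreasing step functions $\phi_i$. Let $X_i=x_i(q_i)$. Then for every $V$,
  \begin{align*}
    \uu{V}\ge\sum_i\int qQ_i(q)|x_i'(q)|\,dq\ge\frac1e\sum_i\geo{V_i}e^{h(X_i)}.
  \end{align*}
\end{lemma}
\begin{proof}
  For finitely supported nonnegative valuations, the first inequality follows from Eqs.~\ref{eq:myerson}, \ref{eq:feasible} and~\ref{eq:parts}, since $R_i(q)\ge qQ_i(q)$. In general, round each $V_i$ down to $\min(m,2^{-m}\lfloor2^mV_i\rfloor)$. The optimal mechanism for the rounded valuations earns the same revenue from $V$. The rounded quantile functions increase to $Q_i$ almost everywhere as $m\to\infty$, and so monotone convergence gives the first inequality. The second is Eq.~\ref{eq:jensen}, because $\int\log(qQ_i(q))\,dq=\log\geo{V_i}-1$.
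\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Fix an allocation rule, and let $x_i$ be the quantile function of $X_i$. After appending an independent uniform variable to each signal, we can write $X_i=x_i(q_i)$ with $q_i$ uniform and determined by $S_i$. For all integrable $\phi_i$ we then have $\sum_i\int\phi_ix_i=\E{\sum_i\phi_i(q_i)Z_i}$, so Eq.~\ref{eq:feasible} holds. Lemma~\ref{lem:lower} now gives the lower bound on $L(g)$.

  For the upper bound we discretize and apply a minimax theorem. Fix $m\ge2$, and let $J_1,\dots,J_n$ be independent and uniform on $[m]=\{1,\dots,m\}$. Given a map $z:[m]^n\to P$, put
  \begin{align*}
    x_{ij}=\E{z_i(J)\mid J_i=j},\qquad d_{ij}=x_{ij}-x_{i,j+1}\ \ (j<m),\qquad d_{im}=x_{im}.
  \end{align*}
  Let $D$ be the set of nonnegative arrays $d$ that arise in this way. It is compact and convex, and it is nonempty since $z$ may be constant. Let $C$ be the convex set of positive $n\times m$ arrays $r$ with $\prod_j(mr_{ij}/j)\ge g_i^m$ for all $i$. We claim that for every $r\in C$,
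  \begin{align}\label{eq:bilinear}
    L(g)\le\max_{d\in D}\sum_{i,j}r_{ij}d_{ij}.
  \end{align}

  Let $R_i$ be the least concave function on $[0,1]$ with $R_i(0)=0$ and $R_i(j/m)\ge r_{ij}$ for all $j$, and let $V_i=mR_i(J_i/m)/J_i$. Since $R_i(q)/q$ is nonincreasing, $qQ_i(q)\le R_i(q)$, with equality at the points $j/m$. Thus $R_i$ is the ironed revenue curve of $V_i$. Also $\geo{V_i}\ge g_i$. Scaling down the rows of $r$ can only decrease the right hand side of Eq.~\ref{eq:bilinear}, so we may assume $\geo{V_i}=g_i$.

  Let $\phi_{ij}$ be the slope of $R_i$ on $(\frac{j-1}m,\frac jm)$. Choose $z(J)\in P$ to maximize $\sum_i\phi_{iJ_i}z_i$, with the choice depending only on the vector of slopes. Raising the $i$-th slope cannot lower the $i$-th coordinate of a maximizer, so the resulting array $d$ is in $D$. Furthermore, $d_{ij}=0$ unless $j=m$ or $R_i$ has a kink at $j/m$, and in both of these cases $R_i(j/m)=r_{ij}$. By Eq.~\ref{eq:myerson} and summation by parts,
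  \begin{align*}
    \uu{V}=\frac1m\sum_{i,j}\phi_{ij}x_{ij}=\sum_{i,j}R_i(j/m)\,d_{ij}=\sum_{i,j}r_{ij}d_{ij}.
  \end{align*}
  This proves Eq.~\ref{eq:bilinear}.

  For a bilinear form on two convex sets, one of which is compact, the infimum and supremum commute~\cite{sion}. Evaluating the inner infimum by the AM--GM inequality, we get
  \begin{align}\label{eq:minimax}
    L(g)\le\max_{d\in D}\inf_{r\in C}\sum_{i,j}r_{ij}d_{ij}
    =\max_{d\in D}\sum_ig_i\Big(m!\prod_jd_{ij}\Big)^{1/m}.
  \end{align}

  It remains to turn a maximizing $d$, with its map $z$, into an allocation rule of high entropy. Let $S_i=(K_i,T_i)$ be uniform on $[m]\times[0,1]$. Independently for each $i$, let $J_i$ equal $K_i$ with probability $1-T_i$, and otherwise the cyclic successor of $K_i$ in $[m]$. The $J_i$ are again independent and uniform. We set $Z=z(J)$.

  Fix $i$, suppose that all $d_{ij}>0$, and let $\gamma$ be the geometric mean of $d_{i1},\dots,d_{i,m-1}$. Given $K_i=j<m$, the interim allocation $X_i$ is uniform on $[x_{i,j+1},x_{ij}]$. These intervals do not overlap, so given $K_i<m$ the entropy of $X_i$ is $\log((m-1)\gamma)$. Given $K_i=m$, it is uniform on their union, whose length is at least $(m-1)\gamma$. Entropy is concave, and so $e^{h(X_i)}\ge(m-1)\gamma$. Since $d_{im}\le1$,
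  \begin{align*}
    \Big(m!\prod_jd_{ij}\Big)^{1/m}\le\theta_m\big(e^{h(X_i)}\big)^{1-1/m}\le\theta_m\Big(e^{h(X_i)}+\frac1m\Big),
  \end{align*}
  where $\theta_m=(m!)^{1/m}(m-1)^{-1+1/m}$. The same bound is trivial if some $d_{ij}=0$. By Stirling's formula $\theta_m\to1/e$. Substituting into Eq.~\ref{eq:minimax} and letting $m\to\infty$ completes the proof.
\end{proof}

The mechanisms in Lemma~\ref{lem:lower} are truthful in dominant strategies, so $L(g)$ is unchanged if the seller is restricted to such mechanisms.

We next evaluate $L(g)$ when $P$ is a {\em matroid polytope}, the convex hull of the indicator vectors of the independent sets of a matroid. For $\beta\ge0$ let $\alpha=\beta/(e^\beta-1)$, with $\alpha=1$ at $\beta=0$, and consider the density
\begin{align*}
  f_\beta(t)=(\alpha+\beta)e^{-\beta t},\qquad 0\le t\le1.
\end{align*}
Its mean $\mu$ satisfies $\beta\mu=1-\alpha$ and decreases from $1/2$ to $0$ as $\beta$ grows. Its entropy is $h=1-\alpha-\log(\alpha+\beta)$. We regard $\alpha$ and $\beta$ as functions of $\mu\in(0,1]$, taking $\beta=0$ for $\mu\ge1/2$, and define
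\begin{align*}
  \psi(\mu)=e^{h-1}=\frac{e^{-\alpha}}{\alpha+\beta},\qquad\psi(0)=0.
\end{align*}
Differentiating $h=\beta\mu+\log\int e^{-\beta t}dt$ gives $dh/d\mu=\beta$. Hence $\psi'=\beta\psi=(1-e^{-\beta})e^{-\alpha}$. It follows that $\psi$ is concave, nondecreasing and continuously differentiable on $[0,1]$, with $\psi'(0)=1$ and $\psi=1/e$ on $[1/2,1]$.

\begin{theorem}\label{thm:matroid}
  If $P$ is a matroid polytope, then
  \begin{align*}
    L(g)=\max_{\mu\in P}\sum_ig_i\psi(\mu_i).
  \end{align*}
  Let $\mu$ be a maximizer, and let $\alpha_i,\beta_i$ correspond to $\mu_i$. The worst case is attained by taking $V_i=g_i$ when $\mu_i=0$, and
  \begin{align}\label{eq:extremal}
    V_i=g_i\psi(\mu_i)\Big(\beta_i+\frac{\alpha_i}{q_i}\Big)
  \end{align}
  when $\mu_i>0$. In every worst case, each buyer with $\mu_i>0$ has this distribution.
\end{theorem}
Here $1/q_i$ has the equal revenue distribution, with CDF $1-1/v$ on $[1,\infty)$.
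\begin{proof}
  Since $P$ is downward closed, we may replace $\mu_i$ by $\min(\mu_i,1/2)$. This does not change $\alpha_i$, $\beta_i$ or $\psi(\mu_i)$. If $\mu_i=0$ let $x_i=y_i=0$. Otherwise let $x_i$ be the quantile function of $f_{\beta_i}$, and let $y_i(q)=(1-q)^{1/\mu_i-1}$. Both decrease from $1$ to $0$ and have integral $\mu_i$, and
  \begin{align*}
    x_i'(q)=-\frac1{\alpha_i+\beta_iq}.
  \end{align*}
  The main step is to show that for all $s\in[0,1]^n$,
  \begin{align}\label{eq:border}
    \E{\rk\{i:q_i\le s_i\}}\ge\sum_i\int_0^{s_i}y_i\ge\sum_i\int_0^{s_i}x_i.
  \end{align}
  This is a feasibility condition of the kind studied by Border~\cite{border}.

  For the first inequality we adapt the Poisson clock argument of Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{ccpv}, letting the clocks start at different times. We may discard the buyers with $\mu_i=0$, and by continuity assume $s_i<1$. Let $\tau_i=-\log(1-s_i)/\mu_i$, and give buyer $i$ an independent Poisson clock of rate $\mu_i$ that runs during $[-\tau_i,0]$. Let $A_t$ be the set of clocks running at time $t$, and $B_t$ the set of those that have rung by then. Then $B_0$ is distributed as $\{i:q_i\le s_i\}$.

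  The rank of $B_t$ grows by one whenever a clock outside the span of $B_t$ rings. Since $\mu\in P$, the clocks inside the span have total rate at most $\rk B_t$. So $\rho(t)=\E{\rk B_t}$ satisfies $\rho'(t)+\rho(t)\ge\sum_{i\in A_t}\mu_i$ for almost every $t<0$. Multiplying by $e^t$ and integrating,
  \begin{align*}
    \rho(0)\ge\sum_i\mu_i(1-e^{-\tau_i})=\sum_i\mu_i\big(1-(1-s_i)^{1/\mu_i}\big)=\sum_i\int_0^{s_i}y_i.
  \end{align*}

  For the second inequality let $\Delta=y_i-x_i$. If $\mu_i\in\{0,1/2\}$ then $\Delta=0$. Otherwise $\Delta'(q)$ has the same sign as
  \begin{align*}
    -\log(\alpha_i+\beta_iq)-(1/\mu_i-2)\log(1-q)-\log(1/\mu_i-1),
  \end{align*}
  which is convex in $q$ because $\mu_i<1/2$. Hence $\Delta$ first increases, then decreases, and then increases, where a phase may be empty. As $\Delta(0)=\Delta(1)=0$, it is nonnegative up to some point and nonpositive afterwards. Together with $\int\Delta=0$, this gives $\int_0^{s_i}\Delta\ge0$, and Eq.~\ref{eq:border} follows.

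  Now let $\phi_i$ be nonincreasing step functions. Each set $\{q:\phi_i(q)>u\}$ is an initial interval. By the optimality of the greedy algorithm for matroids and by Eq.~\ref{eq:border},
  \begin{align*}
    M(\phi_1,\dots,\phi_n)=\int_0^\infty\E{\rk\{i:\phi_i(q_i)>u\}}du\ge\sum_i\int\max(\phi_i,0)\,x_i.
  \end{align*}
  Thus Eq.~\ref{eq:feasible} holds, and Lemma~\ref{lem:lower} gives $\uu{V}\ge\sum_ig_i\psi(\mu_i)$ whenever $\geo{V_i}=g_i$ for all $i$. Equality forces equality in Eq.~\ref{eq:jensen} for each $i$ with $\mu_i>0$. That is, $qQ_i(q)|x_i'(q)|=g_i\psi(\mu_i)$ almost everywhere, which is Eq.~\ref{eq:extremal}.

  Conversely, let $V$ be as in the statement. Taking logarithms in the last identity and integrating shows that $\geo{V_i}=g_i$. For every $i$ we have $V_i=b_i+a_i/q_i$, where
  \begin{align*}
    b_i=g_i\psi'(\mu_i),\qquad a_i=g_i\psi(\mu_i)-b_i\mu_i.
  \end{align*}
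  Take any mechanism for $V$, with allocation $Z$, and subtract $b_iZ_i$ from the payment of buyer $i$. Averaging over the other buyers, we obtain an incentive compatible, individually rational mechanism for a single buyer with valuation $a_i/q_i$. A posted price is optimal for a single buyer, so this mechanism earns at most $a_i$. The total revenue is therefore at most $\sum_i(a_i+b_i\E{Z_i})$. Since $\E{Z}\in P$, the first order condition at the maximizer $\mu$ gives $\sum_ib_i\E{Z_i}\le\sum_ib_i\mu_i$. Hence $\uu{V}\le\sum_ig_i\psi(\mu_i)$.
\end{proof}

The last step uses only $\E{Z}\in P$. So for matroids the worst case revenue would be no higher if the constraint had to hold only on average. Theorem~\ref{thm:matroid} also shows that a seller with $k\ge n/2$ identical objects is guaranteed $\sum_ig_i/e$, the same as a seller with unlimited supply.

\begin{corollary}\label{cor:single}
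  For a single object and $n$ independent buyers,
  \begin{align*}
    \uu{V}\ge c_n\cdot\frac1n\sum_i\geo{V_i},\qquad c_n=n\psi(1/n)=1-(1+o(1))e^{-n}.
  \end{align*}
  For every $n$, equality holds for some i.i.d.\ valuations.
\end{corollary}
\begin{proof}
  The point $\mu=(1/n,\dots,1/n)$ is feasible. It is a maximizer when the $g_i$ are equal, since $\psi$ is concave and nondecreasing. For $n\ge3$ we have $\beta=n(1-\alpha)$ and
  \begin{align*}
    c_n=(1-e^{-\beta})\frac{e^{-\alpha}}{1-\alpha}.
  \end{align*}
  As $n\to\infty$ we have $\beta\to\infty$, so $\alpha\to0$ and $\beta\sim n$. Then $n\alpha\to0$, so $e^{-\beta}\sim e^{-n}$. Finally, $e^{-\alpha}/(1-\alpha)=1+O(\alpha^2)=1+o(e^{-n})$.
\end{proof}

A second price auction with a common reserve price does not achieve this exponential rate. Let $n\ge2$, and let each valuation be $2$ with probability $n^{-2}$ and $1$ otherwise. Then $\geo{V_i}\ge1+n^{-2}\log2$. A reserve of at most $1$ earns at most $1+n^{-2}/2$, and a higher reserve earns at most $2/n$.

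We now return to general constraints, where Theorem~\ref{thm:main} yields convenient upper bounds. Let $R\ge0$ be absolutely continuous, with $R(0)=0$ and $\log R$ integrable. We saw that the quantile functions $x_i$ of any allocation rule satisfy Eq.~\ref{eq:feasible} for all integrable $\phi_i$. Taking $\phi_i=g_iR'$ and applying Eqs.~\ref{eq:parts} and~\ref{eq:jensen}, we obtain
\begin{align}\label{eq:test}
  L(g)\le\exp\Big(-1-\int\log R\Big)\,M(g_1R',\dots,g_nR').
\end{align}
Let $\eps_1,\dots,\eps_n$ be independent uniform signs, and define the weighted {\em Rademacher width} of $P$ by
\begin{align*}
  w(g)=\E{\max_{z\in P}\sum_i\eps_ig_iz_i}.
\end{align*}

\begin{theorem}\label{thm:width}
  For every $n$, $P$ and $g$,
  \begin{align*}
    \frac2e\,w(g)\le L(g)\le2\,w(g).
  \end{align*}
  Neither constant can be improved in this generality.
\end{theorem}
\begin{proof}
  The upper bound is Eq.~\ref{eq:test} with $R(q)=\min(q,1-q)$, for which $R'(q_i)$ is a uniform sign and $\int\log R=-1-\log2$.

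  For the lower bound let $S_i$ be uniform on $[0,1]$, and independently for each $i$ let $\eps_i=1$ with probability $S_i$. Let $Z=z(\eps)$ be a maximizer in the definition of $w(g)$. Then $X_i$ is uniform on an interval of length
  \begin{align*}
    \delta_i=\E{Z_i\mid\eps_i=1}-\E{Z_i\mid\eps_i=-1}=2\,\E{\eps_iZ_i},
  \end{align*}
  where $\delta_i\ge0$ because $z_i$ is nondecreasing in $\eps_i$. By Theorem~\ref{thm:main}, $L(g)\ge\frac1e\sum_ig_i\delta_i=\frac2ew(g)$.

  The lower bound is an equality for $n=1$ and $P=[0,1]$. For the upper bound take all $g_i=1$ and $P=\{z:\sum_i|z_i-\frac12|\le\frac12\}$, so that $w(g)=1/2$. Given an allocation rule $(S,Z)$ for a single object, append an independent uniform sign $\sigma_i$ to each signal and allocate $(1+\sigma_iZ_i)/2$. This is an allocation rule for $P$, and its interim allocation $(1+\sigma_iX_i)/2$ has the same entropy as $X_i$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:single}, $L(g)\ge c_n$, which tends to $1=2w(g)$.
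\end{proof}

The lower bound here needs only $g$ and one sample from each distribution. The seller sets $\eps_i=1$ if bid $i$ exceeds sample $i$, breaking ties by a fair coin, and allocates $z(\eps)$. A buyer with $\eps_i=1$ pays its sample times the resulting increase in $z_i$. Its expected payment is $\delta_i\int qQ_i(q)\,dq\ge\delta_ig_i/e$. This extends the random price of~\cite{tamuz} to every constraint.

Our last result concerns a {\em public project}, for which $P=\{(t,\dots,t):0\le t\le1\}$. Write $\|g\|$ for the Euclidean norm.

\begin{theorem}\label{thm:public}
  Consider a public project with $n\ge2$ buyers, and let $\eta=\max_ig_i^2/(\|g\|^2-g_i^2)$. Then
  \begin{align*}
    e^{-\eta^2/4}\,\frac{\|g\|}{\sqrt e}\le L(g)\le\frac{\|g\|}{\sqrt e}.
  \end{align*}
  In particular, $L(1,\dots,1)=(1-O(n^{-2}))\sqrt{n/e}$.
\end{theorem}
\begin{proof}
  Let $N$ be the standard normal CDF, and apply Eq.~\ref{eq:test} with $R(q)=N'(N^{-1}(q))$. Then $R'(q_i)=-N^{-1}(q_i)$ is standard normal, and $\int\log R=-\frac12\log(2\pi e)$. The term $M(g_1R',\dots,g_nR')$ is the expected positive part of a centered normal variable with variance $\|g\|^2$, which is $\|g\|/\sqrt{2\pi}$. This gives the upper bound.

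  For the lower bound let the signals be standard normal, and carry out the project when $\sum_ig_iS_i\ge0$. Then $X_i=N(\kappa_iS_i)$, where $\kappa_i=g_i/\sqrt{\|g\|^2-g_i^2}$. By a change of variables,
  \begin{align*}
    h(X_i)=\tfrac12\log(2\pi e)+\E{\log\big(\kappa_iN'(\kappa_iS_i)\big)}=\tfrac12+\log\kappa_i-\tfrac12\kappa_i^2.
  \end{align*}
  Now $\kappa_i=(g_i/\|g\|)\sqrt{1+\kappa_i^2}$, and $\log(1+t)\ge t-t^2/2$ for $t\ge0$. Therefore
  \begin{align*}
    e^{h(X_i)}\ge\sqrt e\,\frac{g_i}{\|g\|}\,e^{-\eta^2/4},
  \end{align*}
  and Theorem~\ref{thm:main} gives the lower bound. When the $g_i$ are equal, $\eta=1/(n-1)$.
\end{proof}

\section{Open questions}
It would be interesting to solve the entropy problem of Theorem~\ref{thm:main} for other constraints. A natural next case has buyers who are edges of a bipartite graph, with the seller restricted to matchings. The proof of Theorem~\ref{thm:matroid} relies on the greedy algorithm and does not extend to it.

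One can also ask how much the seller must know in order to earn $L(g)$. By the remark after Theorem~\ref{thm:width}, the vector $g$ and one sample per buyer suffice for $L(g)/e$. We do not know whether some number of samples per buyer, independent of $n$ and $P$, suffices for $0.99\,L(g)$.

\end{document}
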